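# FedTaper: The Exact Communication Cost of Reaching Gradient Disagreement in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common intuition in federated learning (FL) is that local steps help for as long as the clients' gradients agree in direction. We ask how many communication rounds it takes to use this agreement up, that is, to reach a point where the global gradient is at most $\rho$ times the spread of the client gradients. For smooth convex clients we answer this exactly, assuming neither bounded heterogeneity nor strong convexity. We propose FedTaper, which shortens its local phase geometrically from round to round. Its error decays exponentially, at a rate that depends only on $\rho$. For $\rho<1$ and three or more clients, a lower bound for all randomized algorithms matches the guarantee, including the constant, at every number of rounds. As a consequence, merely convex clients with gradient diversity at most $B^2$ can be optimized at the linear rate $(B-1)/(B+1)$. We also obtain the tight round complexity of finding a small gradient under bounded dissimilarity.

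## 1 Introduction

In federated learning, $N$ clients and a server cooperate to solve

$$\min_x\Big[F(x)=\frac1N\sum_{i=1}^N F_i(x)\Big]$$

in few communication rounds, where only client $i$ can access $F_i$. Local update methods such as FedAvg let each client take many steps between rounds. Global update methods such as accelerated gradient descent (ASG) collect one gradient per round.

Hou et al. (2022) combine the two in FedChain, which runs a local method and then a global one. They motivate it with a one-dimensional example: local steps make quick progress where the client gradients point the same way, and stop helping once the gradients conflict. Their theorems replace this picture by a uniform bound on $\|\nabla F_i-\nabla F\|$. But the picture raises a question that needs no such bound:

> *How many rounds does it take to reach the region where the client gradients disagree?*

To make this precise, define the *spread* and, for $\rho\ge0$, the *agreement* at $x$:

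$$\zeta(x)^2=\frac1N\sum_{i=1}^N\|\nabla F_i(x)-\nabla F(x)\|^2,\qquad \mathcal E_\rho(x)=\|\nabla F(x)\|^2-\rho^2\zeta(x)^2 .$$

The disagreement region is $\{\mathcal E_\rho\le0\}$. For $\rho^2=1/(N-1)$, the agreement equals the mean of $\langle\nabla F_i,\nabla F_j\rangle$ over pairs $i\ne j$. Smaller $\rho$ asks for more complete cancellation, and $\rho=0$ asks for a stationary point.

**Contributions.** Let the clients be convex and $\beta$-smooth, with minimizers at root-mean-square distance at most $\bar D$ from the initial point. For $\rho>0$ and $N>2+\rho^2$, we show that the threshold number of rounds for guaranteeing $\mathcal E_\rho(\hat x)\le\epsilon^2$ is

$$R^*=\frac{\operatorname{arsinh}(\rho\beta\bar D/\epsilon)}{2\operatorname{arsinh}\rho}-\frac12. \tag{1}$$

Any $R>R^*$ suffices (Theorem 4.1). If $1\le R<R^*$, every randomized algorithm fails in high dimension, whatever its number of local steps (Theorem 5.1).

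For example, consider the mean pairwise inner product. Two clients can make it zero in one round. For every $N\ge3$, the best attainable $\epsilon$ decays at exactly the rate $(\sqrt N-1)/(\sqrt N+1)$. Global methods need $\Omega(\sqrt{\beta\bar D/\epsilon})$ rounds even when the clients are identical (Nemirovsky, 1992).

Heterogeneity enters our guarantee only at the output point, so any assumption that limits disagreement turns it into a convergence rate. Table 1 gives two such rates. We also find the optimal exponent for two clients, and show that without convexity the decay can be only polynomial.

**Table 1.** Rounds to reach $\|\nabla F(\hat x)\|\le\epsilon$ for smooth convex clients, up to constants. Here $\|x_0-x^*\|\le D$, and $\zeta/\epsilon$, $B$ and $\sqrt{\beta D/\epsilon}$ are at least $16$.

| Method/Analysis | Uniform heterogeneity $\zeta$ | Gradient diversity $B^2$ |
|---|---|---|
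| Best global method (Nesterov et al., 2021) | $\sqrt{\beta D/\epsilon}$ | $\sqrt{\beta D/\epsilon}$ |
| FedAvg → ASG (Hou et al., 2022) | $\tilde O(\sqrt{\beta\zeta D}/\epsilon)$ | not covered |
| This paper, upper and lower bound (Thms. 4.3, 5.2) | $\frac\zeta\epsilon\log\big(1+\frac{\sqrt{\beta D\epsilon}}{\zeta}\big)$ | $B\log\big(1+\frac{\sqrt{\beta D/\epsilon}}{B}\big)$ |

### 1.1 Related Work

The ratio of client gradients to the global gradient has been studied as strong growth (Schmidt & Le Roux, 2013), gradient diversity (Yin et al., 2018) and dissimilarity (Li et al., 2020; Karimireddy et al., 2020). These works assume a bound on the ratio, and their linear rates also need a curvature assumption such as strong convexity. Li et al. (2024) use the ratio to choose a server stepsize. To our knowledge, the cost of making the ratio large has not been studied.

Woodworth et al. (2020) and Hou et al. (2022) show that local steps help when heterogeneity is bounded everywhere. Patel et al. (2024) show that a bound at the optimum alone gives no improvement over acceleration. Novoselov et al. (2026) obtain polynomial minimax rates under interpolation, for workers that share one objective.

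FedTaper is a damped, variable-step form of Peaceman–Rachford splitting, which Pathak & Wainwright (2020) brought to FL. For linear systems with exact local projections, a Chebyshev-type rate was obtained by Azizan-Ruhi et al. (2019). Summing monotonicity inequalities between consecutive iterates is a technique from exactly optimal fixed-point methods (Lieder, 2021; Park & Ryu, 2022). Coefficients indexed by the remaining horizon appear in Kim & Fessler (2021) and Yoon et al. (2024).

Our lower bounds draw on Chebyshev-extremal quadratics (Nemirovsky, 1992), the alternating chain of Arjevani & Shamir (2015), random rotations with flat regions (Woodworth & Srebro, 2016), and the nonconvex chain of Carmon et al. (2020).

## 2 Setting

Unless stated otherwise, each $F_i:\mathbb R^d\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient. The initial point is $x_0$. Statements involving $\bar D$ assume that each $F_i$ has a minimizer and that $\frac1N\sum_i\|x_0-x_i^*\|^2\le\bar D^2$, where $x_i^*$ is the minimizer nearest to $x_0$. Statements involving $D$ assume that $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

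There are $R\ge1$ rounds, with full participation and exact oracles. In a round, each client makes at most $K$ adaptive queries $x\mapsto(F_i(x),\nabla F_i(x))$. Then all parties exchange arbitrary messages. The output $\hat x$ is a function of the messages and a random seed. By *exact local solves* we mean the limit $K\to\infty$.

Some lower bounds concern two standard subclasses, with $x_0=0$. In a *linear-span* algorithm, every query and the output lie in the span of the gradients available at that time. These are the client's own gradients and all gradients from earlier rounds. In a *zero-respecting* algorithm, queries and output lie in the union of the supports of those gradients.

The clients are *$(G,B)$-dissimilar*, for $B\ge1$, if for all $x$

$$\frac1N\sum_i\|\nabla F_i(x)\|^2\le G^2+B^2\|\nabla F(x)\|^2 .$$

The uniform heterogeneity bound $\zeta$ of Hou et al. implies this with $(G,B)=(\zeta,1)$. Gradient diversity at most $B^2$ is the case $G=0$.

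## 3 Federated Tapering (FedTaper)

In the example of Hou et al., $F_1(x)=\frac12(x-1)^2$ and $F_2(x)=(x+1)^2$. The region $\{\mathcal E_1\le0\}$ is their interval $[-1,1]$. A single long local phase reaches it, because it is the convex hull of the client minimizers. In higher dimension, averaging the local solutions can create a new common descent direction, so the process has to be repeated.

FedTaper therefore brings the clients together gradually. Each round uses a shorter proximal step than the one before. Shortening the step can increase the global gradient, but only in proportion to the spread. We choose the schedule that makes this proportion $\rho$. For $a\ge0$, put

$$S_j=\frac{\sinh((2j+1)a)}{\sinh a}\quad(j\ge-1),\qquad t_j=S_j+S_{j-1}\quad(j\ge0),$$

with $S_j=2j+1$ when $a=0$.

**Algorithm 1 (FedTaper).** Input: $x_0$, $R$, $\rho$.

1. Set $a=\operatorname{arsinh}\rho$ and $z_i=x_0$ for all $i$.
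2. For $j=R,R-1,\dots,1$:
   - Client $i$ computes $x_i=\arg\min_x\big\{F_i(x)+\frac{\beta}{2(S_j-1)}\|x-z_i\|^2\big\}$.
   - It sends $u_i=z_i-\frac{t_j}{\beta}\nabla F_i(x_i)$ and receives $\bar u=\frac1N\sum_i u_i$.
   - It sets $z_i=\bar u-\frac{t_{j-1}}{t_j}(u_i-\bar u)$.
3. Return $\hat x=\bar u$.

The first round is close to a full local minimization. The last is comparable to a gradient step. Thus the single switch in FedChain becomes a gradual transition.

## 4 Convergence of FedTaper

All proofs for this section are in Appendix A.

**Theorem 4.1.** *Let the clients be convex and $\beta$-smooth.*

- ***Exact local solves:*** *For every $N$, $R$ and $\rho=\sinh a\ge0$, Algorithm 1 satisfies*

$$\|\nabla F(\hat x)\|^2\le\rho^2\zeta(\hat x)^2+\frac{\beta^2\bar D^2}{S_R^2}. \tag{2}$$

- ***Finite $K$:*** *For $\delta\in(0,1)$, $K=O(\sqrt{S_R}\log(S_R/\delta))$ local steps give (2) with the last term multiplied by $1+\delta$.*
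- ***Two clients:*** *If $N=2$, an alternating variant with exact local solves attains (2) in $R+1$ rounds, with $\rho=\tanh a$ in place of $\sinh a$.*

Since $S_R\ge e^{2Ra}$, the last term of (2) decays exponentially whenever $\rho>0$. The target $\epsilon$ corresponds to $S_R\approx\beta\bar D/\epsilon$. Hence $K$ is, up to a logarithm, the number of steps that a single machine needs for one function.

If the gradients can never cancel well, then (2) forces them to be small.

**Corollary 4.2.** *Let the clients be $(0,B)$-dissimilar with $B>1$, and let $q=\frac{B-1}{B+1}$. For a suitable $\rho$, Algorithm 1 satisfies*

$$\|\nabla F(\hat x)\|\le\sqrt{R+1}\;q^{R-1/2}\,\beta\bar D .$$

*If $F$ has a minimizer within distance $D$, one may take $\bar D=D$, and $F(\hat x)-F(x^*)\le D\|\nabla F(\hat x)\|$.*

So $B^2$ plays the role that the condition number plays for Chebyshev iteration, although no strong convexity or PL condition is assumed. For $G>0$ we add a short warm-up phase.

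**Theorem 4.3.** *Let the clients be $(G,B)$-dissimilar, and put $\Lambda=B+G/\epsilon$ and $R_0=\sqrt{\beta D/\epsilon}\ge1$. With exact local solves, a point with $\|\nabla F(\hat x)\|\le\epsilon$ can be found in $O\big(\Lambda\log(1+R_0/\Lambda)\big)$ rounds.*

## 5 Lower Bounds

All proofs for this section are in Appendix B. The first result shows that (2) cannot be improved, even by a constant factor.

**Theorem 5.1.** *Let $\rho=\sinh a\ge0$, $N>2+\rho^2$ and $R\ge1$.*

- ***Linear-span algorithms:*** *There are convex $\beta$-smooth quadratic clients with $\mathcal E_\rho\ge0$ everywhere, on which every linear-span algorithm has $\mathcal E_\rho(\hat x)\ge\beta^2\bar D^2/S_R^2$.*
- ***All randomized algorithms:*** *Fix $K$ and $\delta\in(0,1)$. In sufficiently high dimension, for every randomized algorithm there are convex $\beta$-smooth clients on which $\mathcal E_\rho(\hat x)\ge(1-\delta)\beta^2\bar D^2/S_R^2$ with probability at least $1-\delta$.*

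Together with Theorem 4.1, this proves (1).

For $a>0$, the quadratic instance is $(0,B)$-dissimilar with $B=\coth a$, and $S_R\le(2R+1)e^{2Ra}$. So when $N>2+1/(B^2-1)$, every linear-span algorithm has $\|\nabla F(\hat x)\|\ge q^R\beta\bar D/(2R+1)$ on it. The rate $q$ of Corollary 4.2 is therefore optimal in this class.

The condition on $N$ is within one client of being necessary. At $x_1^*$, Cauchy–Schwarz gives $\|\nabla F\|^2\le(N-1)\zeta^2$. Hence one exact local solve is enough when $N\le1+\rho^2$.

**Theorem 5.2.** *Let $N=2$. In each case there is a $\beta$-smooth instance, with a common minimizer within distance $D$, on which every zero-respecting algorithm obeys the stated bound.*

- ***Convex:*** *For $\rho<\rho'<1$, we have $\mathcal E_\rho(\hat x)\ge c_{\rho,\rho'}\,\beta^2D^2\big(\frac{1-\rho'}{1+\rho'}\big)^{2R}$, where $c_{\rho,\rho'}>0$.*
- ***Convex and $(G,B)$-dissimilar:*** *If $\Lambda,R_0\ge16$, then $\|\nabla F(\hat x)\|\le\epsilon$ requires $R\ge\frac1{12}\Lambda\log(1+R_0/\Lambda)$.*
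- ***Nonconvex:*** *We have $\langle\nabla F_1,\nabla F_2\rangle\ge0$ everywhere, and yet $\|\nabla F(\hat x)\|\ge\Omega(\beta D/\sqrt R)$.*

The first case shows that the two-client rate $e^{-2a}=\frac{1-\rho}{1+\rho}$ of Theorem 4.1 is optimal among zero-respecting algorithms. The second matches Theorem 4.3, including the logarithm. In the third, $\mathcal E_\rho\ge(1-\rho^2)\|\nabla F\|^2$, so for $\rho<1$ exponential decay fails without convexity.

## A Proofs for FedTaper

Scale so that $\beta=1$, and write $c=\cosh a$. We have $S_{-1}=-1$, $S_0=1$ and $t_0=0$. For $j\ge1$,

$$S_j=\sum_{k=-j}^{j}e^{2ka},\qquad S_j+S_{j-2}=2\cosh(2a)S_{j-1},\qquad t_j+t_{j-1}=4c^2S_{j-1}. \tag{3}$$

Bold letters denote $N$-tuples of vectors, with inner product $\langle\mathbf u,\mathbf v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$. A vector is identified with its constant tuple. Let $P$ replace every entry by the mean, and let $P^\perp=I-P$. If $\mathbf g=(\nabla F_i(x))_i$, then $\|P\mathbf g\|=\|\nabla F(x)\|$ and $\|P^\perp\mathbf g\|=\zeta(x)$.

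The *pair* of client $i$ at $x$ is $(p,g)$, where $g=\nabla F_i(x)$ and $p=x-g$. Cocoercivity of $\nabla F_i$ says that any two pairs of the same client satisfy

$$\langle p-p',g-g'\rangle\ge0. \tag{4}$$

The optimality condition of the local solve with index $j$ is $z=p+S_jg$. By (4), the resulting map $\mathcal G_j:\mathbf z\mapsto\mathbf g$ satisfies

$$\langle\mathbf z-\mathbf z',\mathcal G_j(\mathbf z)-\mathcal G_j(\mathbf z')\rangle\ge S_j\|\mathcal G_j(\mathbf z)-\mathcal G_j(\mathbf z')\|^2. \tag{5}$$

Thus $\mathcal G_j$ is $1/S_j$-Lipschitz, and $I-t\mathcal G_j$ is nonexpansive for $0\le t\le2S_j$. Also, $\mathcal G_j$ vanishes at $\mathbf x^\circ=(x_i^*)_i$.

### A.1 Exact local solves

Let $\mathbf z_j,\mathbf p_j,\mathbf g_j,\mathbf u_j$ be the tuples in the round with index $j$. Since $t_0=0$, the last update gives $\mathbf z_0=\hat x$. Let $(\mathbf p_0,\mathbf g_0)$ be the pairs at $\hat x$. Then

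$$\mathbf z_j=\mathbf p_j+S_j\mathbf g_j\quad(0\le j\le R),\qquad \mathbf u_j=\mathbf p_j-S_{j-1}\mathbf g_j\quad(1\le j\le R).$$

Put $\mathbf w_j=-P^\perp\mathbf u_j/t_j$ for $1\le j\le R$, and $\mathbf w_{R+1}=0$. The initialization and the update rule give $P^\perp\mathbf z_j=t_j\mathbf w_{j+1}$. Since $\mathbf z_j-\mathbf u_j=t_j\mathbf g_j$, for $1\le j\le R$ we get

$$P^\perp\mathbf g_j=\mathbf w_j+\mathbf w_{j+1}. \tag{6}$$

Define $\mathbf w_0$ so that (6) also holds for $j=0$.

By the update rule and (3), $\mathbf z_{j-1}-\mathbf u_j=(t_j+t_{j-1})\mathbf w_j=4c^2S_{j-1}\mathbf w_j$. Therefore

$$\mathbf p_{j-1}-\mathbf p_j=S_{j-1}\big(4c^2\mathbf w_j-\mathbf g_{j-1}-\mathbf g_j\big).$$

Take the inner product with $\mathbf g_{j-1}-\mathbf g_j$. Using (4), $P\mathbf w_j=0$ and (6),

$$\|\mathbf g_{j-1}\|^2-\|\mathbf g_j\|^2\le4c^2\langle\mathbf w_j,\mathbf w_{j-1}-\mathbf w_{j+1}\rangle .$$

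Summing over $j=1,\dots,R$, both sides telescope:

$$\|\mathbf g_0\|^2-\|\mathbf g_R\|^2\le4c^2\langle\mathbf w_0,\mathbf w_1\rangle\le c^2\|\mathbf w_0+\mathbf w_1\|^2=c^2\zeta(\hat x)^2 .$$

Now $\|\mathbf g_0\|^2=\|\nabla F(\hat x)\|^2+\zeta(\hat x)^2$ and $c^2-1=\rho^2$, so

$$\mathcal E_\rho(\hat x)\le\|\mathcal G_R(x_0)\|^2. \tag{7}$$

This inequality does not need any minimizer to exist. Finally, $\|\mathcal G_R(x_0)\|\le\|x_0-\mathbf x^\circ\|/S_R\le\bar D/S_R$, which gives (2). ∎

### A.2 Finitely many local steps

One round applies the map $\mathcal T_j=\big(P-\frac{t_{j-1}}{t_j}P^\perp\big)(I-t_j\mathcal G_j)$. It is nonexpansive, because $0\le t_{j-1}\le t_j\le2S_j$. It also satisfies $\|\mathcal T_j\mathbf x^\circ-\mathbf x^\circ\|\le2\|P^\perp\mathbf x^\circ\|\le2\bar D$.

The local problem has condition number at most $S_j$, and its solution is at distance $(S_j-1)\|g_i\|$ from $z_i$. So accelerated gradient descent started at $z_i$ finds $g_i$ up to error $\eta\|g_i\|$ in $O(\sqrt{S_j}\log(S_j/\eta))$ steps.

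Let $\tilde{\mathbf z}_j$ be the inexact iterates, and let $\ell_j=\|\tilde{\mathbf z}_j-\mathbf x^\circ\|$. Then

$$\|\tilde{\mathbf z}_{j-1}-\mathcal T_j\tilde{\mathbf z}_j\|\le2\eta\ell_j,\qquad \ell_{j-1}\le(1+2\eta)\ell_j+2\bar D .$$

For $\eta\le1/(2R)$, this gives $\ell_j\le e(2R+1)\bar D\le9R\bar D$. The same bound holds for the exact run.

By nonexpansiveness, the two outputs differ by at most $18\eta R^2\bar D$. So do their tuples of client gradients, each of which has norm at most $9R\bar D$. Hence $\mathcal E_\rho$ changes by at most $324(1+\rho^2)\eta R^3\bar D^2$. Since $R\le S_R$ and $1+\rho^2\le S_R$, it suffices to take $\eta=\delta/(324S_R^6)$. ∎

### A.3 Two clients

In an extra first round, client 2 sends $x_2^*$. Set $z_R=p_{R+1}=x_2^*$ and $g_{R+1}=0$.

For $j=R,\dots,1$ the clients take turns, starting with client 1. The active client finds its pair with $p_j+S_jg_j=z_j$ and sends

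$$z_{j-1}=p_j-S_{j-2}\,g_j .$$

The output is $\hat x=z_0=p_1+g_1$. Let $(p_0,g_0)$ be the other client's pair at $\hat x$. Then $g_0$ and $g_1$ are the two client gradients at $\hat x$.

For $1\le j\le R$, the pairs with indices $j-1$ and $j+1$ belong to the same client. By (3),

$$p_{j-1}-p_{j+1}=-S_{j-1}\big(g_{j-1}+g_{j+1}+2\cosh(2a)g_j\big).$$

Define $V_j=\|g_j\|^2+\|g_{j+1}\|^2+2\cosh(2a)\langle g_j,g_{j+1}\rangle$. Then (4) gives $V_{j-1}\le V_j$. Therefore

$$4c^2\,\mathcal E_{\tanh a}(\hat x)=V_0\le V_R=\|g_R\|^2\le\frac{\|x_2^*-x_1^*\|^2}{S_R^2}\le\frac{4\bar D^2}{S_R^2}.$$

This completes the proof of Theorem 4.1. ∎

### A.4 Proof of Corollary 4.2

Let $\coth a_*=B$. Then $q=e^{-2a_*}$ and $\zeta(x)\le\|\nabla F(x)\|/\sinh a_*$. Take $a=\frac{2R}{2R+1}a_*$. Convexity of $\sinh$ on $[0,\infty)$ gives $\rho\le\frac{2R}{2R+1}\sinh a_*$, so

$$\mathcal E_\rho\ge\frac{4R+1}{(2R+1)^2}\|\nabla F\|^2\ge\frac{\|\nabla F\|^2}{R+1}.$$

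Also $S_R\ge\sinh(2Ra_*)/\sinh a_*\ge e^{(2R-1)a_*}$. The gradient bound now follows from (2).

A minimizer $x^*$ of $F$ minimizes every $F_i$, because $G=0$. So we may take $\bar D=D$, and every $\mathcal T_j$ fixes $x^*$. Hence $\|\hat x-x^*\|\le D$, and convexity gives the bound on $F(\hat x)-F(x^*)$. ∎

### A.5 Proof of Theorem 4.3

Suppose first that $R_0\le\Lambda$. Running ASG and then the method OGM-G of Kim & Fessler (2021) gives $\|\nabla F\|=O(\beta D/R^2)$ after $R$ gradient evaluations (Nesterov et al., 2021). So $O(R_0)$ rounds suffice, which is the claimed bound in this case.

Suppose now that $R_0>\Lambda$. We use the following theorem of Lieder (2021). If $T$ is nonexpansive with a fixed point $\mathbf z^*$, and $\mathbf z^{k+1}=\frac1{k+2}\mathbf z^0+\frac{k+1}{k+2}T\mathbf z^k$, then

$$\|\mathbf z^n-T\mathbf z^n\|\le\frac{2\|\mathbf z^0-\mathbf z^*\|}{n+1}.$$

By induction we also have $\|\mathbf z^n-\mathbf z^*\|\le\|\mathbf z^0-\mathbf z^*\|$.

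**Warm-up.** Take $\rho=1/(8\Lambda)$ and $\gamma=S_R-1\ge\frac23S_R$. Let $T=(P-P^\perp)(I-2\gamma\mathcal G_R)$. This map is nonexpansive and costs one round. It fixes $\mathbf z^*=x^*+\gamma\mathbf g^*$, where $\mathbf g^*=(\nabla F_i(x^*))_i$ has mean zero and norm at most $G$.

Run $n=\lceil1/\rho\rceil$ steps from $\mathbf z^0=x_0$. Put $M=G+D/\gamma$, so that $\|\mathbf z^0-\mathbf z^*\|\le\gamma M$. Write $\mathbf z^n=x_0'+\gamma\mathbf b$ with $P\mathbf b=0$. Comparing the $P$ and $P^\perp$ components separately gives

$$\|\mathcal G_R(\mathbf z^n)-\mathbf b\|=\frac{\|\mathbf z^n-T\mathbf z^n\|}{2\gamma}\le\rho M,\qquad\|\mathbf b\|\le G+M .$$

**Main phase.** Run Algorithm 1 from $x_0'$ on the functions $F_i-\langle b_i,\cdot\rangle$, whose mean is still $F$. Their first-round gradient tuple is $\mathcal G_R(\mathbf z^n)-\mathbf b$. Their spread is at most $\zeta(x)+\|\mathbf b\|$. By (7) and $\zeta(x)\le G+B\|\nabla F(x)\|$,

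$$\|\nabla F(\hat x)\|\le\rho\big(\zeta(\hat x)+G+2M\big)\le\rho\big(B\|\nabla F(\hat x)\|+4G+3D/S_R\big).$$

Here $\rho B\le\frac18$ and $4\rho G\le\frac\epsilon2$. So $\|\nabla F(\hat x)\|\le\epsilon$ as soon as $\sinh((2R+1)a)\ge R_0^2/(8\Lambda^2)$. In total this takes $n+R=O(\Lambda\log(1+R_0/\Lambda))$ rounds. ∎

## B Proofs of the Lower Bounds

### B.1 The quadratic instance

By scaling, take $\beta=\bar D=1$ and $x_0=0$. Write $c=\cosh a$ and $C=\cosh((2R+1)a)$.

**A tridiagonal matrix.** In $\mathbb R^{R+1}$, with basis $e_0,\dots,e_R$, put

$$\bar v_1=\frac{\sqrt2e_0+e_1}{2c},\qquad\bar v_k=\frac{e_{k-1}+e_k}{2c}\quad(2\le k\le R),\qquad J=I-\sum_{k=1}^R\bar v_k\bar v_k^\top .$$

Let $J_0$ be the same matrix at $a=0$, so that $c^2J-\rho^2I=J_0$. For a sequence $s_0,\dots,s_R$, write $[s_k]=(s_0/\sqrt2,s_1,\dots,s_R)$. Then

$$\langle[s_k],J_0[s_k]\rangle=\tfrac14\sum_{k=1}^R(s_k-s_{k-1})^2+\tfrac12s_R^2 .$$

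Hence $J_0$ and $J$ are positive definite. With the conventions $s_{-1}=s_1$ and $s_{R+1}=-s_R$,

$$J[s_k]=\frac1{4c^2}\big[\,2\cosh(2a)s_k-s_{k-1}-s_{k+1}\,\big].$$

Substituting three particular sequences gives

$$J[S_{R-k}]=\frac{C}{\sqrt2\,c}e_0,\qquad J[\cosh2ka]=\frac C{2c}e_R,\qquad J_0[1]=\frac12e_R. \tag{8}$$

Set $\sigma=\sqrt{2c/(CS_R)}$, $\xi=\sigma[S_{R-k}]$ and $\bar v_0=J\xi$. By (8), $\bar v_0$ is a multiple of $e_0$, and

$$\bar v_0^\top J^{-1}\bar v_0=\langle\bar v_0,\xi\rangle=1 .$$

Thus $\bar v_0\bar v_0^\top\preceq J$, which means $\sum_{k=0}^R\bar v_k\bar v_k^\top\preceq I$. So the Gram matrix $\Gamma$ of $\bar v_0,\dots,\bar v_R$ is tridiagonal and satisfies $0\preceq\Gamma\preceq I$.

**The clients.** Let $y_0,\dots,y_R$ be the columns of $(I-\Gamma)^{1/2}$. Let $f_1,\dots,f_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex, so that $\sum_if_i=0$ and $\frac1N\sum_if_if_i^\top=\frac I{N-1}$. With $m=N(R+1)\le d$, define

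$$v_{i,k}=(\bar v_k,\;y_k\otimes f_i,\;0)\in\mathbb R^{R+1}\oplus\mathbb R^{(R+1)(N-1)}\oplus\mathbb R^{d-m}.$$

We have $\langle v_{i,k},v_{i',l}\rangle=\Gamma_{kl}+(I-\Gamma)_{kl}\langle f_i,f_{i'}\rangle$. So the vectors of one client are orthonormal, and $v_{i,k}\perp v_{i',l}$ whenever $|k-l|\ge2$. Give client $i$ the function

$$Q_i(x)=\tfrac12\|x-v_{i,0}\|^2-\tfrac12\sum_{k=1}^R\langle v_{i,k},x\rangle^2 .$$

This is half the squared distance to an affine subspace through the unit vector $v_{i,0}$. It is therefore convex and $1$-smooth, it is minimized at $v_{i,0}$, and $\|\nabla Q_i\|^2=2Q_i$.

**Computation of the agreement.** The mean $Q$ of the $Q_i$ has Hessian

$$H=J\;\oplus\;\Big(I-\frac1{N-1}\sum_{k=1}^Ry_ky_k^\top\otimes I\Big)\;\oplus\;I .$$

The middle block is at least $1-\frac1{N-1}$, which exceeds $\rho^2/c^2$ because $N>2+\rho^2$. Hence $A=H(c^2H-\rho^2I)$ is positive definite, with first block $JJ_0$.

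The minimizer of $Q$ is $x^*=(\xi,0,0)$, and $Q(x^*)=\frac12(1-\langle\bar v_0,\xi\rangle)=0$. So the agreement of this instance is

$$\mathcal E^Q_\rho(x)=c^2\|\nabla Q(x)\|^2-2\rho^2Q(x)=(x-x^*)^\top A(x-x^*)\ge0 .$$

Identify $e_R$ with $(e_R,0,0)$. Then $\langle e_R,x^*\rangle=\sigma$. By (8) and (3),

$$e_R^\top A^{-1}e_R=\langle J^{-1}e_R,J_0^{-1}e_R\rangle=\frac{4c}C\Big(\frac12+\sum_{k=1}^R\cosh2ka\Big)=\frac{2cS_R}C .$$

Cauchy–Schwarz now gives

$$\langle e_R,x\rangle=0\quad\Longrightarrow\quad\mathcal E^Q_\rho(x)\ge\frac{\sigma^2}{e_R^\top A^{-1}e_R}=\frac1{S_R^2}. \tag{9}$$

**Progress per round.** Define

$$L_r=\operatorname{span}\{v_{i,l}:i\le N,\ l<r\},\qquad L_{i,r}=L_{r-1}+\operatorname{span}\{v_{i,r-1}\}.$$

The orthogonality relations above give

$$v_{i,k}\perp L_{i,r}\quad(k\ge r),\qquad e_R\perp L_R. \tag{10}$$

Thus $\nabla Q_i$ maps $L_{i,r}$ into itself. By induction, client $i$ of a linear-span algorithm stays in $L_{i,r}$ during round $r$, and $\hat x\in L_R$. Then (9) proves the first part of Theorem 5.1. ∎

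### B.2 Randomized algorithms

In this subsection, constants in $O(\cdot)$ depend only on $N$, $R$ and $\rho$.

**Flattening.** Let $\tau>0$ be small and let $\eta=4R\tau$. For a unit vector $v$, put $\psi_v(x)=\frac12\big(|\langle v,x\rangle|-\tau\|x\|\big)_+^2$. Define

$$F_i(x)=(1-\eta)\Big[\tfrac12\|x-v_{i,0}\|^2-(1-\eta)\sum_{k=1}^R\psi_{v_{i,k}}(x)\Big].$$

The function $\psi_v$ has a Lipschitz gradient. Where it is positive, write $\ell=|\langle v,x\rangle|-\tau\|x\|$, $\omega=x/\|x\|$ and $s=\operatorname{sign}\langle v,x\rangle$. There

$$\nabla\psi_v=\ell\,(sv-\tau\omega),\qquad\nabla^2\psi_v=(sv-\tau\omega)(sv-\tau\omega)^\top-\frac{\tau\ell}{\|x\|}(I-\omega\omega^\top).$$

So almost everywhere, $\nabla^2\psi_v$ is either zero or within $4\tau$ of $vv^\top$. By orthonormality,

$$-\eta I\preceq\sum_k\nabla^2\psi_{v_{i,k}}\preceq(1+\eta)I .$$

It follows that $F_i$ is convex and $1$-smooth. Its gradient still vanishes at $v_{i,0}$.

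We also have $\|\nabla\psi_v(x)-\langle v,x\rangle v\|\le2\tau\|x\|$. So the agreement $\mathcal E_\rho$ of the new instance satisfies

$$|\mathcal E_\rho(x)-\mathcal E_\rho^Q(x)|\le O(\tau)(1+\|x\|^2).$$

Suppose $|\langle e_R,x\rangle|\le\tau\|x\|$. Applying (9) to the projection of $x$ onto $e_R^\perp$ gives $\mathcal E^Q_\rho(x)\ge S_R^{-2}-O(\tau)(1+\|x\|^2)$. The eigenvalues of $A$ are bounded below independently of $d$, so $1+\|x\|^2\le O(1)(1+\mathcal E^Q_\rho(x))$. Combining these three bounds, for a small enough $\tau$ that does not depend on $d$,

$$|\langle e_R,x\rangle|\le\tau\|x\|\quad\Longrightarrow\quad\mathcal E_\rho(x)\ge(1-\delta)/S_R^2. \tag{11}$$

**Rotation.** Give the clients the functions $F_i(U^\top x)$, where $U$ is a uniformly random orthogonal matrix. Fix the algorithm's seed. Consider an idealized run in which queries in round $r$ are answered with the terms $k\ge r$ omitted.

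In this run, the queries of client $i$ in round $r$ depend on $U$ only through its restriction to $L_{i,r}$. The output depends only on its restriction to $L_R$.

Let $L$ be one of these subspaces and let $v\perp L$ be a unit vector. Given $U|_L$, the vector $Uv$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. So if $x$ is determined by $U|_L$, Markov's inequality gives

$$\Pr\big(|\langle Uv,x\rangle|>\tau\|x\|\big)\le\frac1{\tau^2(d-m)} .$$

By (10), this applies to every query with each of its omitted vectors, and to the output with $e_R$. The total failure probability is at most $(NKR^2+1)/(\tau^2(d-m))$, which is below $\delta$ for large $d$.

If no failure occurs, every omitted term has zero value and zero gradient at its query. The true run then equals the idealized run, and (11) applies to $U^\top\hat x$. Averaging over the seed yields one fixed $U$ for which this happens with probability at least $1-\delta$. ∎

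### B.3 Proof of Theorem 5.2

Here subscripts on $x\in\mathbb R^{R+1}$ denote coordinates. In both constructions, term $k$ involves only $x_{k-1}$ and $x_k$. For $k\ge2$, its gradient vanishes when both are zero. Client 1 holds the odd terms and client 2 the even terms. A zero-respecting algorithm therefore gains at most one coordinate per round, and $\hat x_{R+1}=0$.

**The convex instance.** Fix $\nu\in(0,1)$ and $\tau\in(0,\infty]$, and let $q=\frac{1-\nu}{1+\nu}$. Define $(Mx)_1=x_1$ and $(Mx)_k=x_k-qx_{k-1}$ for $k\ge2$. Put

$$r(x)=Mx-D\sqrt{1-q^2}\,e_1 .$$

Let $\Pi_1$ and $\Pi_2$ keep the odd and the even coordinates. Set $F_i(x)=h(\|\Pi_ir(x)\|)$, where $h(0)=0$ and $h'(t)=\min\{\beta t/2,\tau\}$.

The rows of $\Pi_iM$ are orthogonal with squared norm at most $2$, so $F_i$ is convex and $\beta$-smooth. The zero of $r$ is a common minimizer and has norm at most $D$.

We can write $\nabla F_i=M^\top y_i$, where $y_1$ and $y_2$ have disjoint supports and $\|y_i\|=h'(\|\Pi_ir\|)$. The singular values of $M$ lie in $[1-q,1+q]$. With $Y=\|y_1\pm y_2\|$, we get $\|\nabla F\|\ge\frac{1-q}2Y$ and $\zeta\le\frac{1+q}2Y$. So everywhere

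$$\zeta(x)\le\min\big\{\|\nabla F(x)\|/\nu,\ \sqrt2\,\tau\big\}. \tag{12}$$

If $x_{R+1}=0$, then $\sum_kq^{R+1-k}r_k=-D\sqrt{1-q^2}\,q^R$. By Cauchy–Schwarz, $\|r\|\ge(1-q^2)Dq^R$. Since $Y\ge\min\{\beta\|r\|/2,\tau\}$ and $1-q^2\ge1-q\ge\nu$,

$$\|\nabla F(\hat x)\|\ge\min\big\{\nu\tau/2,\ \nu^2\beta Dq^R/4\big\}. \tag{13}$$

**Convex case.** Take $\nu=\rho'$ and $\tau=\infty$. By (12), $\mathcal E_\rho\ge(1-\rho^2/\rho'^2)\|\nabla F\|^2$. Now apply (13).

**Dissimilar case.** Let $\lambda=\min\{\Lambda,R_0\}$ and $\nu=8/\lambda\le\frac12$.

- If $B\ge\Lambda/2$, take $\tau=\infty$. Then $1+\nu^{-2}\le B^2$.
- Otherwise $G\ge\Lambda\epsilon/2$. Take $\tau=G/\sqrt2$, so that $\nu\tau/2>\epsilon$.

In both cases, (12) shows that the instance is $(G,B)$-dissimilar. By (13), success requires $q^{-R}\ge16R_0^2/\lambda^2$. Since $\log(1/q)\le3\nu$,

$$R\ge\frac\lambda{12}\log\frac{4R_0}\lambda\ge\frac\Lambda{12}\log\Big(1+\frac{R_0}\Lambda\Big).$$

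**Nonconvex case.** Choose smooth nondecreasing functions $\Psi$ and $\Phi$ as follows:

- $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$.
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'=1$ on $[-1,1]$, and $\Phi$ is constant on $[2,\infty)$.

Let term $k$ be

$$\varphi_k(x)=-\Psi(x_{k-1})\Phi(x_k)+\tfrac12\min\{x_k,0\}^2,$$

with the factor $\Psi$ replaced by $1$ when $k=1$. Each $F_i$ is the sum of its terms. It is $\ell$-smooth for an absolute constant $\ell$, and it is minimized at $(2,\dots,2)$.

All partial derivatives of all terms are nonpositive, so $\langle\nabla F_1,\nabla F_2\rangle\ge0$. At the first index $k$ with $\hat x_k<1$, we have $\partial_k\varphi_k(\hat x)\le-1$. Hence $\|\nabla F(\hat x)\|\ge\frac12$.

Finally, replace $F_i(x)$ by $\frac{\beta s^2}{\ell}F_i(x/s)$ with $s=D/(2\sqrt{R+1})$. This gives $\|\nabla F(\hat x)\|\ge\beta D/(4\ell\sqrt{R+1})$. ∎
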